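# The Exact Convergence Constant of Secure and Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast secure and private over-the-air federated learning (SP-OTA-FL) can converge on smooth, $\rho$-strongly convex objectives. The bound of Yan et al. for this system consists of an error floor and an $\mathcal O(1/T)$ term governed by the noisiest round. We propose frame-wise least-squares post-processing (FLPP), which changes only the base station and removes the floor whenever any post-processing can. For every stationary ergodic fading process, we prove that the minimax squared error after $T$ rounds is $(1+o(1))/(\rho^2I^\star T)$. The constant $I^\star$ has a single-letter formula in terms of the fading law and the privacy and security constraints, and no strategy converges when $I^\star=0$. The converse covers all adaptive scheduling and post-processing rules. If uploaders may lower their power, it also covers all memoryless nonlinear encoders of the same sensitivity. A causal device selection rule attains the constant. For objectives with a Lipschitz Hessian, we also find the exact constant of the optimality gap and treat nonstationary channels.

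**Index Terms.** Federated learning, over-the-air computation, differential privacy, jamming, minimax risk, optimal experimental design.

## I. Introduction

Federated learning (FL) lets edge devices train a common model while their data stay local. In over-the-air FL, the devices send analog gradients simultaneously and the channel adds them. This saves bandwidth, but it exposes the gradients to a curious base station (BS) and to eavesdroppers.

Yan et al. [1] addressed both threats with SP-OTA-FL. In each round some devices upload and others jam, subject to a differential privacy (DP) constraint and a mean square error (MSE) security constraint. The BS applies channel-weighted post-processing (CWPP), which normalizes the received signal by the sum of the gains. In the notation of Section II, their main theorem states that for learning rates $1/\varrho\le\tau^t\le1/\theta$,

$$\mathbb E\|m^{t+1}-m^*\|^2\le(1-\rho\tau^t)\,\mathbb E\|m^t-m^*\|^2+(\tau^t)^2\big(2\varrho\Gamma+\vartheta^2+G^2\Psi^t\big).\tag{1}$$

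The resulting bound that they state for the optimality gap is

$$\frac{2\theta\,(\vartheta^2+G^2\max_t\Psi^t)}{\rho(\rho T+2\theta)}+\frac{2\Gamma\theta}{\rho}.\tag{2}$$

The second term does not vanish, and the first is set by the worst round.

Several works study the bias behind this floor. Identically distributed gains cause no bias on average [2]. The extension [3] of SP-OTA-FL also treats unbiased aggregation, and [4] optimizes aggregation weights within a round. For unequal path losses, Abrar and Michelusi [5] tune truncated channel inversion to balance a residual bias against variance. Xiang et al. [6] remove the bias for nonconvex objectives through channel inversion and implicit gossiping. The last two works use less channel knowledge at the BS than [1] and this paper do, and they impose no privacy or security constraint.

On the converse side, [7] and [8] give order-wise lower bounds for convex optimization over Gaussian channels. Sharp constants are known for centralized stochastic approximation [9] and for weighting individually observed clients [10]. To our knowledge, the optimal constant for scheduled over-the-air learning has not been determined.

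### A. Contributions

- We prove a recursion that contains (1) as a special case. With FLPP it has no heterogeneity term and contracts by $(1-\rho\tau)^2$ (Theorem 1).
- We give a finite-time converse for every channel sequence (Theorem 2). For a prescribed schedule, we characterize exactly when the floor can be removed (Corollary 2).
- We determine the exact minimax constant over all admissible schedules and all post-processing rules (Theorem 3). This is the main result.
- Under a Lipschitz Hessian, we obtain the exact constant of the optimality gap, including for prescribed schedules on nonstationary channels (Theorem 4).

The tools are classical. FLPP is a Gauss–Markov estimator, and regression across aggregated rounds was used as a privacy attack in [11]. The formula for $I^\star$ is a form of Elfving's duality for $c$-optimal design [12]. The selection rule adapts Wynn's greedy method [13], which has an online relative in [14], and its analysis uses a determinant potential as in [15]. We also use geometrically growing batches [16], the van Trees inequality [17], the median trick and Le Cam's one-step estimator. The criterion in Corollary 2 is known for linear regression [18].

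### B. Organization

Section II gives the model. Section III introduces FLPP and the converse. Section IV treats device selection and the exact constants. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Preliminaries

### A. Federated Learning

The $N$ devices minimize $L=\frac1N\sum_nL_n$ over $\mathbb R^d$. The minimizer is $m^*$ and the minimum is $L^*$. Let $\mathcal M$ be the closed ball of radius $R$ around the initial model $m^0$, and let $\Pi$ be the projection onto it. We write $u=\mathbf 1/N\in\mathbb R^N$. Unmarked vector norms are Euclidean.

**Assumption 1.** Given the past and the broadcast model $m^t\in\mathcal M$, the stochastic gradients $g_n^t$ are independent across devices and satisfy
$$\mathbb E g_n^t=\nabla L_n(m^t),\qquad \mathbb E\|g_n^t-\nabla L_n(m^t)\|^2\le\vartheta^2,\qquad \mathbb E\|g_n^t\|\le G.$$

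**Assumption 2.** Each $L_n$ is $\theta$-smooth and $\rho$-strongly convex.

**Assumption 3.** We have $m^*\in\mathcal M$ and $L_n(m^*)-\min L_n\le\Gamma$ for all $n$.

These are the assumptions of [1], with independent sampling and the ball made explicit. A bounded domain is needed because a global gradient bound contradicts strong convexity. Indeed, the assumptions force $G\ge\rho R$. In all lower bounds and minimax statements we assume $\Gamma>0$ and $G^2>\rho^2R^2+\vartheta^2$.

### B. Secure and Private Transmission

The channel state $h^t$ collects the gains $h^t_{n,B}$ to the BS and $h^t_{n,E}$ to the eavesdropper. As in [1], the BS knows $h^t$ and selects disjoint sets $\mathcal K$ of uploaders and $\mathcal J$ of jammers. An uploader sends $\sqrt{P_n}\,g_n^t/G$, and a jammer sends white Gaussian noise of power $P_n$. The BS receives

$$y^t=\frac1G\sum_np_n^tg_n^t+r^t,\qquad r^t\sim\mathcal N(0,s^t\mathbf I_d).\tag{3}$$

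Here, dropping the round index,
$$p_n=h_{n,B}\sqrt{P_n}\,\mathbb 1\{n\in\mathcal K\},\qquad s=\sigma_B+\frac1d\sum_{n\in\mathcal J}h_{n,B}^2P_n,$$
and $\sigma_B>0$ is the receiver noise variance. The eavesdropper's noise variance $s_E$ is defined in the same way. The quantity in (1) is $\Psi=(N\sum_{n\in\mathcal J}h_{n,B}^2P_n+d\sigma_B)/\|p\|_1^2$.

For DP parameters $(\epsilon,\zeta)$ and security coefficient $\Upsilon$, the constraints of [1] are

$$2\kappa\max_np_n\le\epsilon\sqrt s,\qquad G^2s_E\ge\Upsilon|\mathcal K|^2\max_np_n^2,\qquad \kappa=\sqrt{2\ln(1.25/\zeta)}.\tag{4}$$

We take these constraints as given. Let $\mathcal A(h)$ be the set of configurations $(p,s)$ available in state $h$. It may be any nonempty compact family that satisfies (4) and depends measurably on $h$. The idle choice $p=0$ always satisfies (4). Three cases are of interest:

1. $\mathcal A(h)$ contains all choices of $(\mathcal K,\mathcal J)$ that satisfy (4).
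2. The schedule is *prescribed*, so each round offers one configuration.
3. The family *allows back-off*: if $(p,s)\in\mathcal A(h)$ and $0\le q\le p$ entrywise, then $(q,s)\in\mathcal A(h)$. Lowering the uploaders' powers preserves (4).

The noise power and the *signature* of a configuration are

$$v=\vartheta^2\|p\|^2+G^2ds,\qquad a=p/\sqrt v\in\mathbb R^N.$$

The DP constraint gives $\|a\|^2\le\eta:=N\epsilon^2/(4\kappa^2G^2d)$. For $\lambda\in\mathbb R^N$, define

$$\varphi(\lambda,h)=\max_{(p,s)\in\mathcal A(h)}(\lambda^\top a)^2 .$$

Ties are always broken by a fixed measurable rule.

### C. Minimax Risks

Fix the channel sequence. In each round $t=0,\dots,T-1$, a *strategy* chooses $m^t\in\mathcal M$ and a configuration in $\mathcal A(h^t)$. It then outputs some $\hat m\in\mathbb R^d$. It may use past received signals, private randomness and the entire channel sequence. Define

$$D_T=\inf\sup\mathbb E\|\hat m-m^*\|^2,\qquad \Delta_T=\inf\sup\mathbb E[L(\hat m)-L^*].$$

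The infimum is over strategies, and the supremum is over problems satisfying Assumptions 1–3. As in [1], these expectations do not average over the channels. Strong convexity gives $\Delta_T\ge\rho D_T/2$.

## III. FLPP Framework

### A. FLPP Mechanism

A *frame* is a block of consecutive rounds in which the broadcast model stays at one point $m$. In our schemes, frame boundaries and configurations depend only on the channels. The matrix and the *information* of a frame are

$$M=\sum_{t\in\text{frame}}a^t(a^t)^\top,\qquad \mathcal I(M)=\min_{u^\top\lambda=1}\lambda^\top M\lambda .$$

The function $\mathcal I$ is monotone in $M$. If $u\in\operatorname{range}M$, Cauchy–Schwarz gives $\mathcal I(M)=1/(u^\top M^+u)$, where $M^+$ is the pseudoinverse. Otherwise $\mathcal I(M)=0$.

For target weights $w\in\operatorname{range}M$, the BS forms

$$\tilde g=\sum_{t\in\text{frame}}(w^\top M^+a^t)\,\frac{Gy^t}{\sqrt{v^t}}.\tag{5}$$

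FLPP is the choice $w=u$. The coefficients in (5) may be negative, so the bias of one round can cancel that of another.

**Lemma 1.** Given the history before the frame, $\tilde g$ has mean $\sum_nw_n\nabla L_n(m)$ and total variance at most $w^\top M^+w$.

*Proof:* See Appendix A. ∎

### B. Convergence Analysis

**Theorem 1.** Let $0<\tau\le1/\theta$, let $w\in\operatorname{range}M$ be a probability vector, and set $m'=\Pi(m-\tau\tilde g)$. Then

$$\mathbb E\|m'-m^*\|^2\le(1-\rho\tau)\mathbb E\|m-m^*\|^2+2\tau\big(1-N\min_nw_n\big)\Gamma+\tau^2w^\top M^+w.\tag{6}$$

For $w=u$,

$$\mathbb E\|m'-m^*\|^2\le(1-\rho\tau)^2\,\mathbb E\|m-m^*\|^2+\frac{\tau^2}{\mathcal I(M)}.\tag{7}$$

*Proof:* See Appendix A. ∎

**Remark 1.** For a one-round frame and $w=p/\|p\|_1$, (5) is CWPP and $w^\top M^+w=v/\|p\|_1^2\le\vartheta^2+G^2\Psi$. Since $\tau\le\varrho\tau^2$, (6) implies (1). The proof also works without the projection. It works without independence across devices if $\|p\|_1$ replaces $\|p\|$ in $v$.

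**Algorithm 1.** Put $\tau=1/(12\theta)$, $\delta=\rho\tau$, $S_k=(1-\delta)^{-k}/(\rho R)^2$ and $m_0=m^0$.

1. Frame $k=0,1,\dots$ uses the model $m_k$. It ends as soon as its information reaches $S_{k+1}-S_k$.
2. The BS then applies FLPP and sets $m_{k+1}=\Pi(m_k-\tau\tilde g)$.
3. After $T$ rounds, suppose $K$ frames are complete and the open frame has information $B$. The output $\hat m$ is obtained from $m_K$ by one FLPP step with rate $B/(\rho(S_K+B))$. No step is taken if $B=0$.

We call $C_T=S_K-S_0+B$ the *collected information*.

**Corollary 1.** For every channel sequence, every channel-dependent schedule and every $T$,

$$\mathbb E\|\hat m-m^*\|^2\le\frac1{R^{-2}+\rho^2C_T}.\tag{8}$$

If $K\ge k_0:=\lceil1/\delta\rceil$, let $\bar m$ be the average of $m_k$ over $K-k_0\le k<K$ with weights proportional to $S_{k+1}$. Then

$$\mathbb E[L(\bar m)-L^*]\le\frac{2\rho}{R^{-2}+\rho^2C_T}.\tag{9}$$

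The number of frames is at most $F_T:=1+\delta^{-1}\ln(1+\rho^2R^2N\eta T)$.

*Proof:* See Appendix B. ∎

Neither bound involves $\Gamma$, and only $\mathcal O(\log T)$ distinct models are broadcast.

### C. Converse Analysis

Let $r_0=\min\{R,\ \sqrt{\Gamma/(2\rho)},\ \sqrt{G^2-\vartheta^2}/\rho-R\}$, which is positive.

**Theorem 2.** (a) For every channel sequence, every $T$ and every $\lambda$ with $u^\top\lambda=1$,

$$D_T\ge\Big(\rho^2\sum_{t<T}\varphi(\lambda,h^t)+\frac{\pi^2\|\lambda\|_\infty^2}{r_0^2}\Big)^{-1}.\tag{10}$$

(b) Suppose that back-off is allowed and $\lambda\ge0$. Then (10) still holds if a strategy may replace each term $p_n^tg_n^t$ in (3) by $f_n^t(g_n^t)$, where $f_n^t:\mathbb R^d\to\mathbb R^d$ is any $p_n^t$-Lipschitz map chosen adaptively by the BS.

*Proof:* See Appendix C. ∎

The encoders in (b) are those that react no more strongly to a change in the gradient than uncoded transmission does. They include clipping, rotations, coordinate masks and subtraction of control variates known to the BS.

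**Corollary 2.** Consider a prescribed schedule on an arbitrary channel sequence. Then $D_T\to0$ if and only if
$$\sum_{t\ge0}(\lambda^\top a^t)^2=\infty\quad\text{for every }\lambda\text{ with }u^\top\lambda=1.$$
In that case the error of Algorithm 1 tends to zero.

*Proof:* See Appendix D. ∎

## IV. Device Selection and the Exact Constant

### A. Selection Rule

Before round $t$, the BS picks a unit vector $e^t\in\mathbb R^N$. After seeing $h^t$, it uses a configuration that maximizes $((e^t)^\top a)^2$. This is a version of the scheduling problem P1 of [1] in which the devices carry weights.

Let $M$ be the matrix of the current frame so far. The direction is chosen as follows.

- *Probing.* If no probe is running and $M\not\succeq\eta\mathbf I$, start a probe with a unit eigenvector $e$ for the smallest eigenvalue of $M$. Keep $e^t=e$ until $e^\top Me\ge3\eta$ or the frame ends.
- *Greedy selection.* If no probe is running and $M\succeq\eta\mathbf I$, take $e^t=M^{-1}u/\|M^{-1}u\|$.

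The rule is causal. It uses neither the data nor the fading law. For its analysis, fix $c>0$ and put

$$z(e,h)=\frac{\varphi(e,h)}{\max\{(u^\top e)^2,\,1/c\}}\in[0,c\eta],\qquad \ell=N\log_2(1+T).$$

**Lemma 2.** Run the rule on any channel sequence, with the first $T$ rounds divided into $F$ nonempty frames. Let $B_k^-$ be the information of frame $k$ without its last round. Then

$$\sum_kB_k^-\ge\sum_{t<T}z(e^t,h^t)-10c\eta\ell F,\tag{11}$$

$$\sum_{t<T-1}\|e^{t+1}-e^t\|\le4\ell F+2\sqrt{\ell FT}.\tag{12}$$

*Proof:* See Appendix E. ∎

### B. The Minimax Constant

For a random channel state $h$, let $\Phi(\lambda)=\mathbb E\varphi(\lambda,h)$ and define

$$I^\star=\min_{u^\top\lambda=1}\Phi(\lambda)=\min_{\sum_n\lambda_n=N}\ \mathbb E\max_{(p,s)\in\mathcal A(h)}\frac{(\sum_n\lambda_np_n)^2}{\vartheta^2\sum_np_n^2+G^2ds}.\tag{13}$$

**Theorem 3.** (a) Let $(h^t)$ be stationary and ergodic. The following holds for almost every channel sequence. If $I^\star=0$, then $\inf_TD_T>0$. If $I^\star>0$, then

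$$\boxed{\ \lim_{T\to\infty}T\,D_T=\frac1{\rho^2I^\star}\ }\tag{14}$$

and

$$\frac1{2\rho I^\star}\le\liminf_TT\Delta_T\le\limsup_TT\Delta_T\le\frac2{\rho I^\star}.\tag{15}$$

Algorithm 1 with the selection rule attains both upper bounds. It needs no knowledge of the fading law if $\Phi(\lambda)>0$ for all $\lambda\ne0$. Otherwise it needs only the null space of $\Phi$.

(b) If back-off is allowed, part (a) remains true when strategies may use the nonlinear encoders of Theorem 2(b).

(c) Suppose instead that the $h^t$ are independent, with possibly different laws and corresponding quantities $\Phi_t$ and $I_t^\star$. Suppose $c\,\Phi_t(e)\ge I_t^\star$ for all $t$ and all unit vectors $e$. With probability at least $1-\alpha$ over the channels, the collected information in (8) and (9) satisfies

$$C_T\ge\sum_{t<T}I_t^\star-c\eta\Big(\sqrt{\tfrac T2\ln\tfrac1\alpha}+10\,\ell F_T\Big).$$

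*Proof:* See Appendix F. ∎

The limit (14) does not depend on $\theta$, on the size of $\Gamma$, or on the temporal correlation of the fading. Knowledge of future channels does not improve it.

### C. Optimality Gap and Nonstationary Channels

The factor of four in (15) closes under one more assumption.

**Theorem 4.** Restrict the problem class to those $L$ whose Hessian exists and is $\Lambda$-Lipschitz in operator norm, for a fixed $\Lambda<\infty$.

(a) For stationary ergodic channels with $I^\star>0$, almost surely $T\Delta_T\to1/(2\rho I^\star)$.

(b) Consider a prescribed schedule on an arbitrary channel sequence. Suppose there is $c_0>0$ such that, for all large $T$, any $\lceil\sqrt T\rceil$ consecutive rounds among the first $T$ satisfy $\sum a^t(a^t)^\top\succeq c_0\sqrt T\,\mathbf I$. With $M_T=\sum_{t<T}a^t(a^t)^\top$,

$$D_T=(1+o(1))\frac{u^\top M_T^{-1}u}{\rho^2},\qquad \Delta_T=(1+o(1))\frac{u^\top M_T^{-1}u}{2\rho}.$$

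*Proof:* See Appendix G. ∎

By Hoeffding's inequality and the Borel–Cantelli lemma, the condition in (b) holds almost surely if the $a^t$ are independent with $\mathbb E[a^t(a^t)^\top]\succeq2c_0\mathbf I$. It therefore permits drifting path losses.

## V. Examples and Comparison

### A. Statistically Identical Devices

Suppose the law of $\mathcal A(h)$ is invariant under permutations of the devices. Then $\Phi$ is convex and symmetric, so $\lambda=\mathbf 1$ is optimal in (13). For any admissible scheduling policy,

$$I^\star=\mathbb E\max_{\mathcal A(h)}\frac{\|p\|_1^2}{v}\ge\mathbb E\frac1{\vartheta^2+G^2\Psi}.$$

Compared with (2), the upper bound in (15) removes the floor and the factor $\theta/\rho$. It also replaces the maximum of $\vartheta^2+G^2\Psi^t$ by at most its harmonic mean.

### B. A Fixed Policy with Unequal Path Losses

For a prescribed policy, $\Phi(\lambda)=\lambda^\top\Sigma\lambda$ with $\Sigma=\mathbb E[aa^\top]$. Suppose the gains have a joint density, uploaders use full power, and each device uploads with positive probability.

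If $\lambda_n\ne0$, then $\lambda^\top p\ne0$ almost surely on the event that device $n$ uploads. Hence $\Sigma\succ0$ and $1/I^\star=u^\top\Sigma^{-1}u<\infty$. FLPP thus removes the floor with no change to the schedule or to the transmitters.

### C. The Floor of CWPP Is Real

Take $N=2$, $\vartheta=0$ and $G^2ds=1$. Let $p^t$ be drawn independently and uniformly from $\{(2,1),(3,1)\}$, with constraint parameters that admit both. Let $L_1=\frac\rho2\|m-\mu\|^2$ and $L_2=\frac\rho2\|m+\mu\|^2$, so that $m^*=0$.

Each CWPP step moves the mean iterate toward $\mu/3$ or $\mu/2$. With the learning rates of [1], it follows that $\liminf_t\mathbb E\|m^t-m^*\|^2\ge\|\mu\|^2/9$.

In contrast, $u=(2,1)-\frac12(3,1)$ and $u^\top\Sigma^{-1}u=5/2$. FLPP achieves error at most $(5/2+o(1))/(\rho^2T)$, and no strategy has a smaller worst-case constant.

## VI. Conclusion

We have shown that one quantity, $I^\star$, decides whether SP-OTA-FL can converge exactly over ergodic fading, and that it gives the optimal constant when it can. Least-squares post-processing and weighted device selection attain this constant while meeting the constraints of [1] in every round.

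The results have the following limits.

- As in [1], the constraints apply per round. We make no claim about leakage over the whole run.
- The converse does not cover encoders with private memory or larger sensitivity.
- The hard instances have Gaussian gradient noise. They satisfy the gradient bound in expectation, as Assumption 1 of [1] requires, and almost surely only when $\vartheta=0$.
- We do not give a polynomial-time solver for the per-round selection problem.
- Without a Lipschitz Hessian, the constant of the optimality gap is determined only within a factor of four.

## Appendix A: Proofs of Lemma 1 and Theorem 1

By (3) and Assumption 1,
$$Gy^t/\sqrt{v^t}=\sum_na_n^t\nabla L_n(m)+\xi^t,$$
where the $\xi^t$ are martingale differences with conditional second moment at most one. The coefficients $\alpha_t=w^\top M^+a^t$ are deterministic given the channels. They satisfy $\sum_t\alpha_ta^t=MM^+w=w$ and $\sum_t\alpha_t^2=w^\top M^+w$. Lemma 1 follows from the orthogonality of martingale differences.

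Let $L_w=\sum_nw_nL_n$ and $L_w^*=\min L_w$. Since $\Pi$ is nonexpansive and fixes $m^*$, Lemma 1 gives

$$\mathbb E\|m'-m^*\|^2\le\mathbb E\|m-\tau\nabla L_w(m)-m^*\|^2+\tau^2w^\top M^+w.\tag{16}$$

Expand the square, and use strong convexity and $\|\nabla L_w\|^2\le2\theta(L_w-L_w^*)$. This yields

$$\begin{aligned}\|m-\tau\nabla L_w(m)-m^*\|^2\le{}&(1-\rho\tau)\|m-m^*\|^2-2\tau(1-\theta\tau)\big(L_w(m)-L_w^*\big)\\&+2\tau\big(L_w(m^*)-L_w^*\big).\end{aligned}\tag{17}$$

With $w_0=\min_nw_n$, we have $L_w=Nw_0L+\sum_n(w_n-w_0)L_n$. Minimizing each term separately gives $L_w(m^*)-L_w^*\le(1-Nw_0)\Gamma$. This proves (6).

For (7), put $x=m-m^*$ and $b=\nabla L(m)-\rho x$. The function $L-\frac\rho2\|\cdot\|^2$ is convex and $(\theta-\rho)$-smooth. Therefore $x^\top b\ge0$ and $\|b\|^2\le(\theta-\rho)x^\top b$. Since $\tau(\theta-\rho)\le1-\rho\tau$,
$$\|(1-\rho\tau)x-\tau b\|^2\le(1-\rho\tau)^2\|x\|^2.$$
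Substituting this into (16) proves (7).

## Appendix B: Proof of Corollary 1

Suppose the current MSE is at most $1/(\rho^2S)$ and the next frame has information at least $B>0$. By (7), a step with rate $B/(\rho(S+B))\le1/\theta$ leaves MSE at most

$$\frac{S^2}{(S+B)^2}\cdot\frac1{\rho^2S}+\frac B{\rho^2(S+B)^2}=\frac1{\rho^2(S+B)}.$$

For $S=S_k$ and $B=S_{k+1}-S_k=\delta S_{k+1}$, this rate equals $\tau$. For the open frame it is smaller. Induction gives $E_k:=\mathbb E\|m_k-m^*\|^2\le1/(\rho^2S_k)$, and then (8).

Next, apply (16) and (17) with $w=u$ and multiply by $\rho^2S_{k+1}$:

$$2\rho(1-\theta\tau)(S_{k+1}-S_k)\,\mathbb E[L(m_k)-L^*]\le\rho^2S_kE_k-\rho^2S_{k+1}E_{k+1}+\delta.$$

Sum over $K-k_0\le k<K$. The right side is at most $1+k_0\delta\le2+\delta$. The weights on the left satisfy
$$S_K-S_{K-k_0}\ge(1-\mathrm e^{-1})S_K\ge(1-\mathrm e^{-1})(1-\delta)(S_0+C_T).$$
Convexity and $\delta\le\theta\tau=1/12$ give (9), because
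$$\frac{25/12}{2\,(11/12)^2(1-\mathrm e^{-1})}<2.$$

Finally, $\mathcal I(M)\le\mathbf 1^\top M\mathbf 1$ implies $S_K-S_0\le N\eta T$. Hence $\mathrm e^{\delta K}\le1+\rho^2R^2N\eta T$, which gives $K+1\le F_T$.

## Appendix C: Proof of Theorem 2

We use the van Trees inequality [17] in the following form. Let a scalar parameter have an absolutely continuous prior density $\varpi$ on an interval, vanishing at the endpoints. Let the likelihood be absolutely continuous in the parameter, with zero-mean score and Fisher information at most $J$ almost everywhere. Then every estimator has Bayes MSE at least $(J+\int\varpi'^2/\varpi)^{-1}$.

*Hard instances.* Put $r=r_0/\|\lambda\|_\infty$ and $b=r/\sqrt d$, and note that $\|\lambda\|_\infty\ge1$. For $\mu\in[-b,b]^d$, define

$$L_n(m)=\frac\rho2\|m-m^0-\lambda_n\mu\|^2,\qquad g_n^t=\nabla L_n(m^t)+\nu_n^t,$$

with independent $\nu_n^t\sim\mathcal N(0,\vartheta^2\mathbf I_d/d)$. Then $m^*=m^0+\mu\in\mathcal M$. Moreover,
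$$L_n(m^*)-\min L_n\le2\rho r_0^2\le\Gamma,\qquad \mathbb E\|g_n^t\|^2\le\rho^2(R+r_0)^2+\vartheta^2\le G^2.$$
So Assumptions 1–3 hold.

Give the coordinates of $\mu$ independent priors $b^{-1}\cos^2(\pi x/(2b))$. Each has prior information $\pi^2/b^2=d\pi^2/r^2$. Fix a coordinate $\mu_i$, and condition on the other coordinates and on the strategy's randomness.

In both parts below, the likelihood is a product of conditional Gaussian densities. Their means are Lipschitz in $\mu_i$, and their covariances do not depend on it. For almost every $\mu_i$ the score is thus a sum of martingale differences, so the conditional Fisher informations add.

It suffices to bound the contribution of round $t$ by $d\rho^2\varphi(\lambda,h^t)$. Summing the van Trees bound over the $d$ coordinates then gives (10).

*Part (a).* Given the past, $Gy^t$ is Gaussian with covariance $(v^t/d)\mathbf I_d$. Its mean is a known vector minus $\rho(\lambda^\top p^t)\mu$. The contribution is $d\rho^2(\lambda^\top a^t)^2\le d\rho^2\varphi(\lambda,h^t)$.

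*Part (b).* Drop the round index and write $W=G^2ds$. If $\vartheta=0$, the mean of $Gy$ is $\rho\lambda^\top p$-Lipschitz in $\mu_i$. The contribution is then at most $d\rho^2(\lambda^\top p)^2/W$, as required.

If $\vartheta>0$, choose $\beta\in\mathbb R^N$ as a function of $(p,s)$. Reveal the additional observations $o_n=\nu_n-\rho\beta_n\mu$, which the strategy is free to ignore. We have
$$g_n=\rho(m-m^0)+o_n-\rho(\lambda_n-\beta_n)\mu.$$
Given the $o_n$, the vector $Gy$ is Gaussian with covariance $G^2s\mathbf I_d$. Its mean is $\rho\sum_np_n|\lambda_n-\beta_n|$-Lipschitz in $\mu_i$. The pair $(o,y)$ therefore contributes at most

$$d\rho^2\left[\frac{\|\beta\|^2}{\vartheta^2}+\frac{(\sum_np_n|\lambda_n-\beta_n|)^2}{W}\right].\tag{18}$$

If $\lambda^\top p=0$, the choice $\beta=0$ makes (18) zero. Otherwise, by continuity there is $\gamma>0$ with
$$\sum_np_n(\lambda_n-\gamma\vartheta^2p_n)_+=\gamma W.$$
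Set $q_n=\min\{p_n,\lambda_n/(\gamma\vartheta^2)\}$ and $\beta=\gamma\vartheta^2q$. Then $\lambda_n-\beta_n=(\lambda_n-\gamma\vartheta^2p_n)_+$, which vanishes unless $q_n=p_n$. Hence
$$q^\top(\lambda-\beta)=p^\top(\lambda-\beta)=\gamma W,\qquad \lambda^\top q=\gamma(\vartheta^2\|q\|^2+W).$$
The bracket in (18) equals
$$\gamma^2(\vartheta^2\|q\|^2+W)=\frac{(\lambda^\top q)^2}{\vartheta^2\|q\|^2+W}.$$
This is at most $\varphi(\lambda,h)$, because $(q,s)\in\mathcal A(h)$.

## Appendix D: Proof of Corollary 2

Necessity follows from (10). For sufficiency, by (8) it is enough to show that every frame ends.

Suppose one does not. Its successive matrices $M_j$ then satisfy $\mathcal I(M_j)\le C$ for a constant $C$. Their kernels decrease, so they eventually equal a fixed subspace $Z$. The divergence hypothesis forces $Z\subseteq u^\perp$.

For large $j$, the sets
$$\{\lambda\in Z^\perp:\ u^\top\lambda=1,\ \lambda^\top M_j\lambda\le C\}$$
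are therefore nonempty, compact and nested. A common point $\lambda$ has $\sum_t(\lambda^\top a^t)^2<\infty$, a contradiction.

## Appendix E: Proof of Lemma 2

Each frame consists of probes followed by greedy rounds. Throughout, $M\preceq T\eta\mathbf I$ and $\ell\ge1$.

*Probes.* Let $A$ and $A'$ be the values of $M+\eta\mathbf I$ before and after a probe that reaches its threshold. Then $e^\top Ae<2\eta$ and $e^\top A'e\ge4\eta$. All eigenvalues of $A^{-1/2}A'A^{-1/2}$ are at least one, and the largest exceeds two. Hence $\det A'>2\det A$.

The determinant stays between $\eta^N$ and $\eta^N(1+T)^N$. A frame thus has at most $\ell$ completed probes and at most one unfinished probe. Within a probe, $\sum_t\varphi(e,h^t)\le4\eta$, and $z\le c\varphi$. So probing rounds contribute at most $8c\eta\ell$ per frame to $\sum_tz$.

*Greedy rounds.* Let $a$ be the chosen signature. Put $M'=M+aa^\top$, $b=M^{-1}u$, $b'=M'^{-1}u$ and $\chi=a^\top M^{-1}a$. The Sherman–Morrison formula gives

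$$b'=b-\frac{(a^\top b)M^{-1}a}{1+\chi},\qquad \frac1{\mathcal I(M)}-\frac1{\mathcal I(M')}=\frac{(a^\top b)^2}{1+\chi}.$$

Since $\mathcal I(M')\ge\mathcal I(M)=1/(u^\top b)$,

$$\mathcal I(M')-\mathcal I(M)\ge\frac{\varphi(e^t,h^t)}{(u^\top e^t)^2(1+\chi)}\ge z(e^t,h^t)-c\eta\frac{\chi}{1+\chi}.\tag{19}$$

Also $\chi/(1+\chi)\le\ln(1+\chi)=\ln(\det M'/\det M)$. As $M\succeq\eta\mathbf I$, these terms sum to at most $N\ln T\le\ell$ within a frame.

Sum (19) over the greedy rounds, omitting the last round of the frame. That round has $z\le c\eta$. The total loss per frame is at most $c\eta(8\ell+\ell+1)\le10c\eta\ell$, which proves (11).

*Variation.* In a greedy round, $\|M^{-1}a\|^2\le\chi/\eta$ and $|a^\top b|\le\sqrt\eta\|b\|$. Hence $\|b'-b\|\le\sqrt{\chi/(1+\chi)}\,\|b\|$, and the unit direction moves by at most $2\sqrt{\chi/(1+\chi)}$. By Cauchy–Schwarz, these moves total at most $2\sqrt{\ell FT}$.

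All other moves occur at the end of a completed probe or of a frame. There are at most $2\ell F$ of them, each of size at most two. This proves (12).

## Appendix F: Proof of Theorem 3

The function $\sqrt\Phi$ is a seminorm. Its null set $Z$ is a subspace, and it is a norm on $Z^\perp$. In particular, the minimum in (13) is attained.

*Lower bounds.* Apply (10) with a minimizer $\lambda$. Birkhoff's theorem gives $T^{-1}\sum_{t<T}\varphi(\lambda,h^t)\to I^\star$ almost surely. If $I^\star=0$, every term vanishes almost surely. Together with $\Delta_T\ge\rho D_T/2$, this proves the lower bounds in (a).

For (b), let $\lambda_+$ be the positive part of $\lambda$. Silencing the devices with $\lambda_n\le0$ shows that $\varphi(\lambda_+,h)\le\varphi(\lambda,h)$. Also $u^\top\lambda_+\ge1$. So a nonnegative minimizer exists, and Theorem 2(b) applies.

*Upper bounds.* Let $I^\star>0$. Then $u\in Z^\perp$, and almost surely all available signatures lie in $Z^\perp$. If $Z\ne\{0\}$, run the selection rule within $Z^\perp$. This changes neither $\mathcal I$ nor the proof of Lemma 2. Unit vectors below belong to $Z^\perp$.

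Choose $c=I^\star/\min_{\|e\|=1}\Phi(e)$. For every unit $e$,

$$\mathbb Ez(e,h)=\min\Big\{\frac{\Phi(e)}{(u^\top e)^2},\ c\,\Phi(e)\Big\}\ge I^\star.\tag{20}$$

On the unit sphere, the numerator of $z$ is bounded by $\eta$ and is $2\eta$-Lipschitz. The denominator is Lipschitz and at least $1/c$. So $z(\cdot,h)$ is $c_1$-Lipschitz for a constant $c_1$ independent of $h$.

For a window length $b$, define
$$W_j^{(b)}=\min_{\|e\|=1}\frac1b\sum_{t=j}^{j+b-1}z(e,h^t).$$
Birkhoff's theorem on finite nets of the sphere, together with (20), gives $\liminf_bW_0^{(b)}\ge I^\star$ almost surely. By Fatou's lemma, $\liminf_b\mathbb EW_0^{(b)}\ge I^\star$.

Now take any unit vectors $e^0,\dots,e^{T-1}$, and let $V=\sum_t\|e^{t+1}-e^t\|$. Since $z\ge0$, comparing $e^t$ with $e^j$ in each window gives

$$\sum_{t<T}z(e^t,h^t)\ge\sum_{j=0}^{T-b}\frac1b\sum_{t=j}^{j+b-1}z(e^t,h^t)\ge\sum_{j=0}^{T-b}W_j^{(b)}-c_1bV.$$

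If the rule is run with $F=\mathcal O(\log T)$ frames, then $V=o(T)$ by (12). Apply Birkhoff's theorem to $(W_j^{(b)})_j$, let $b\to\infty$, and use (11). Almost surely,

$$\sum_kB_k^-\ge(I^\star-o(1))\,T.\tag{21}$$

The exceptional null set does not depend on how the frames are chosen.

Algorithm 1 has at most $F_T=\mathcal O(\log T)$ frames, and its stopping rule gives $C_T\ge\sum_kB_k^-$. Thus $C_T\ge(I^\star-o(1))T$ and $K\to\infty$. Now (8) and (9) give the upper bounds.

*Part (c).* The direction $e^t$ depends only on $h^0,\dots,h^{t-1}$. As in (20), the conditional mean of $z(e^t,h^t)\in[0,c\eta]$ is at least $I_t^\star$. The Azuma–Hoeffding inequality and (11) give the claim.

## Appendix G: Proof of Theorem 4

Let $\omega=T^{-3/16}$. Implied constants may depend on the fixed parameters, including $d$, but not on $T$ or on the problem instance. The strategy has three phases. In case (a) it uses the selection rule in every frame.

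*Phase 1: pilot model.* Run Algorithm 1 three times in succession, each time from $m^0$ and until $S_k\ge\omega^{-4}$. Given the earlier runs, each error $\varepsilon^{(j)}$ has second moment at most $\omega^4/\rho^2$. Let $\tilde m$ be the projection onto $\mathcal M$ of the coordinatewise median of the three outputs.

Among three real numbers, at least two have modulus at least that of their median. Hence $\operatorname{med}(x_1,x_2,x_3)^4\le\sum_{j<l}x_j^2x_l^2$, and

$$\mathbb E\|\tilde m-m^*\|^4\le d\sum_{j<l}\mathbb E\big[\|\varepsilon^{(j)}\|^2\|\varepsilon^{(l)}\|^2\big]\le3d\,\omega^8/\rho^4.$$

So $\gamma:=\|\nabla L(\tilde m)\|$ satisfies $\mathbb E\gamma^4=\mathcal O(\omega^8)$.

*Phase 2: Hessian.* Let $b_0=(1-\omega)\tilde m+\omega m^0$. For $1\le i\le d$, obtain $b_i$ by adding $\omega R$ to the $i$th coordinate of $b_0$. All these points lie in $\mathcal M$, within distance $2\omega R$ of $\tilde m$.

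At each point, run one frame until its information reaches $\omega^{-4}$, and let $\tilde g_i$ be the FLPP estimate. The vector $(\tilde g_i-\tilde g_0)/(\omega R)$ estimates column $i$ of $\nabla^2L(\tilde m)$. Its bias is at most $2\Lambda\omega R$, and its root-mean-square noise is at most $2\omega/R$.

Project the resulting matrix, in Frobenius norm, onto the symmetric matrices $H\succeq\rho\mathbf I$, and call the result $\hat H$. This convex set contains the true Hessian. So the operator-norm error $X=\|\hat H-\nabla^2L(\tilde m)\|$ satisfies $\mathbb E[X^2\mid\text{Phase 1}]=\mathcal O(\omega^2)$.

*Phase 3: one Newton step.* Use all remaining rounds as one frame at $\tilde m$, with information $B$. FLPP returns $\nabla L(\tilde m)+\xi$, where $\mathbb E[\|\xi\|^2\mid\text{Phases 1, 2}]\le1/B$. Let $\bar g$ be the projection of this estimate onto the ball of radius $\omega$ around zero. Output $\hat m=\tilde m-\hat H^{-1}\bar g$.

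Taylor's theorem gives
$$\|\nabla L(\hat m)\|\le\|\nabla L(\tilde m)-\bar g\|+\frac X\rho\|\bar g\|+\frac\Lambda{2\rho^2}\|\bar g\|^2.$$
The projection satisfies $\|\nabla L(\tilde m)-\bar g\|\le\|\xi\|+(\gamma-\omega)_+$ and $\|\bar g\|\le\min\{\omega,\gamma+\|\xi\|\}$. Therefore
$$\|\nabla L(\hat m)\|\le\|\xi\|+\frac{\gamma^2}\omega+\Big(\frac X\rho+\frac{\Lambda\omega}{2\rho^2}\Big)(\gamma+\|\xi\|).$$
Minkowski's inequality and the conditional moment bounds yield
$$\big(\mathbb E\|\nabla L(\hat m)\|^2\big)^{1/2}\le(1+\mathcal O(\omega))B^{-1/2}+\mathcal O(\omega^3).$$
Here $\omega^3=T^{-9/16}$ and $B\le N\eta T$, so the last term is negligible. By strong convexity,

$$\mathbb E\|\hat m-m^*\|^2\le\frac{1+o(1)}{\rho^2B},\qquad \mathbb E[L(\hat m)-L^*]\le\frac{1+o(1)}{2\rho B}.\tag{22}$$

It remains to bound $B$ from below. Phases 1 and 2 use $\mathcal O(\log T)$ frames, whose information targets sum to $\mathcal O(T^{3/4})$. The instances in Appendix C are quadratic, so (10) also holds for the restricted class.

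*Case (a).* The frames of Phases 1 and 2 contribute $\mathcal O(T^{3/4})$ to the left side of (21). Hence Phase 3 is reached for large $T$, and $B\ge(I^\star-o(1))T$. The bound (22) then matches the lower bound in (15).

*Case (b).* By the hypothesis, a frame with target $C$ lasts $\mathcal O(C+\sqrt T)$ rounds. Phases 1 and 2 thus take $\mathcal O(T^{3/4})$ rounds. Also $M_T\succeq(c_0T/2)\mathbf I$ for large $T$. The matrix of Phase 3 is therefore at least $(1-\mathcal O(T^{-1/4}))M_T$, so $B\ge(1-o(1))\mathcal I(M_T)$.

For the converse, let $\lambda_T$ attain $\mathcal I(M_T)$. Then
$$\tfrac12c_0T\|\lambda_T\|^2\le\mathcal I(M_T)\le N\eta T.$$
So $\lambda_T$ is bounded, while $\mathcal I(M_T)\to\infty$. Now (10) gives $D_T\ge(1-o(1))/(\rho^2\mathcal I(M_T))$. Together with $\Delta_T\ge\rho D_T/2$, this matches (22).
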